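# AN EXACT PENALTY ALGORITHM FOR OPTIMAL CONTROL PROBLEMS WITH TERMINAL EQUALITY CONSTRAINTS UNDER A SECOND ORDER CONSTRAINT QUALIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Abnormal extremals can force the parameter of an exact penalty method to infinity, and the convergence theorem of Mayne and Polak excludes them by a first order constraint qualification. We give an algorithm that tolerates them, for twice differentiable data and any compact control set. We assume that, on a level set of relaxed controls, each abnormal multiplier aligned with the constraint violation has Morse index at least the corank of the constraints. Then the penalty parameter changes finitely often, and every accumulation point in the sense of control measures is feasible and satisfies the Pontryagin principle in normal form. At most $O(\varepsilon^{-2})$ iterates violate these two conditions by more than $\varepsilon$. We verify the assumption for systems whose control fields and their first brackets span the state space, in two cases: minimum energy problems with a feasible start of sufficiently low energy, and driftless problems with a small control ball and a nearby target. Integrations and pointwise minimizations are taken to be exact.

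## I. INTRODUCTION

We study the minimization of $g^0(u)$ subject to a terminal constraint $g(u)=0\in\mathbb R^m$ and a control constraint $u(t)\in\Omega$. Mayne and Polak [1] minimize $g^0/c+\|g\|_\infty$ and raise $c$ whenever a test fails. Their main result, Theorem 8, states that $c$ stays bounded and that all relaxed accumulation points are feasible and satisfy a linearized minimum principle. It requires a convex $\Omega$ and a first order constraint qualification at every control. Our purpose is to replace that qualification by a weaker one, of second order.

The idea is easiest to see for $m=1$. Suppose that $g(u)>0$ and that $u$ is stationary for both $g$ and $g^0$. The test of [1] then fails for every $c$. Yet a single direction of negative curvature of $g$ would allow the violation to be reduced. We therefore raise $c$ only at infeasible controls where neither a strong variation nor a direction of negative curvature gives enough descent.

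For this rule to bound $c$, negative curvature at a relaxed control must be inherited by the ordinary controls near it. The control constraint makes this difficult. Those controls may chatter between boundary points of $\Omega$, where the usual variations are one-sided and their first order cost can exceed the second order gain. We use instead a change of time whose speed depends on the current value of the control, combined with a deformation of $\Omega$ into itself. These variations are two-sided at every control, even when $\Omega$ is finite. They take ordinary controls to ordinary controls, and their first two derivatives are continuous in the sense of control measures.

The method of [1] was extended to state constraints, again under first order qualifications, in [2] and [3]. A nonsmooth method is given in [4]. Relaxed control algorithms for equality constraints appear in [5] and [6], and we claim no novelty for our first order step. In finite dimensions, $O(\varepsilon^{-2})$ bounds for exact penalty methods are known if the parameter is assumed bounded [7], or under a first order nonsingularity condition near the feasible set [8]; see also [9]. Conditions of the latter kind imply a linear error bound, which can fail under our hypothesis (§VI).

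The inequality "index $\ge$ corank" comes from the openness theorems of Agrachev and Sarychev [10], [11, Ch. 20] and from Arutyunov's 2-normality [12]. Passing an index bound to the limit along penalized problems is also a technique of Arutyunov's. The closest results known to us are those of Agrachev and Lee [13], who obtain Lipschitz value functions when all singular controls have infinite index, and of Avakov, Arutyunov and Izmailov [14], on exact penalties for 2-regular constraints. Neither is a convergence theorem for an algorithm. Changes of time were used as variations by Dubovitskii and Milyutin [15], and negative curvature steps are classical [16]. What we believe to be new is the algorithm for constrained controls, with its bounded parameter and iteration bound under the index condition.

The variations and the test are constructed in §II and the two descent steps in §III. The algorithm and its iteration bound are in §IV. The main result is Theorem 3 of §V, which contains the conclusions of [1] for once differentiable data as a special case. In §VI we verify the qualification for problems that violate the first order one.

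## II. THE PROBLEM AND THE COMPONENTS OF AN ALGORITHM

Let $G$ be the set of Borel functions $u:[0,1]\to\Omega$. The problem is

$$\min\{g^0(u)\mid g(u)=0,\ u\in G\}, \tag{2.1}$$

where $g^0(u)=h^0(x^u(1))$, $g(u)=h(x^u(1))\in\mathbb R^m$, and $x^u$ solves $\dot x=f(x,u(t),t)$, $x(0)=\xi\in\mathbb R^n$. A bar on a vector indicates that the cost component is included: $\bar g=(g^0,g)$, $\bar h=(h^0,h)$, $\bar\psi=(\psi^0,\psi)$.

**Assumption 1:** The set $\Omega\subset\mathbb R^r$ is nonempty and compact, $f$ and $f_x$ are continuous on $\mathbb R^n\times\Omega\times\mathbb R$, and $\bar h$ is $C^1$. Also $|f(x,\omega,t)|\le M(1+|x|)$ for $t\in[0,1]$. □

**Assumption 2:** The function $\bar h$ is $C^2$. For some $q\ge0$ a continuous map $\kappa:\Omega\times\{a\in\mathbb R^q:|a|<1\}\to\Omega$ is given, with $\kappa(\omega,0)=\omega$. The function $f(x,\kappa(\omega,a),t)$ has derivatives up to order two in $(x,t,a)$, continuous in all variables. □

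If $f$ has continuous second derivatives in $(x,t)$, one may take $q=0$. If $f$ is $C^2$, one may take

$$\kappa(\omega,a)=\omega+\delta(\omega)a,\qquad \delta(\omega)=\operatorname{dist}(\omega,\mathbb R^r\setminus\Omega). \tag{2.2}$$

Both assumptions are in force, except in the "first order version" defined below.

Put $Z=[0,1]\times\Omega$. A relaxed control is a probability measure $\mu=\mu_t(d\omega)\,dt$ on $Z$. The set $\mathcal G$ of relaxed controls is convex, compact and metrizable under weak convergence, which is convergence in the sense of control measures. Identifying $u$ with $\mu_t=\delta_{u(t)}$ makes $G$ a dense subset [17]. We define $x^\mu$ and $\bar g(\mu)$ by averaging $f$ against $\mu_t$. All trajectories are uniformly bounded. Convex combinations of controls are always taken as measures.

**Lemma 1:** Let $\phi(y,t,\omega,\sigma)$ be continuous, with $\sigma$ in a compact metric space, and let $(\mu_i,\sigma_i)\to(\mu,\sigma)$. Suppose that the $y_i$ are uniformly bounded solutions of

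$$y(t)=y_0+\int_{[0,t]\times\Omega}\phi(y(s),s,\omega,\sigma_i)\,d\mu_i,$$

and that the equation for $(\mu,\sigma)$ has a unique solution $y$. Then $y_i\to y$ uniformly.

*Proof:* The $y_i$ are equi-Lipschitz. Along a uniformly convergent subsequence the integrands converge uniformly. Since $\{t\}\times\Omega$ is $\mu$-null, the limit solves the equation for $(\mu,\sigma)$. □

### Strong variations

Let $\Xi$ be the fundamental matrix of $\dot y=\big(\int f_x(x^\mu(t),\omega,t)\mu_t(d\omega)\big)y$. Define

$$k^\mu(t,\omega)=D\bar h(x^\mu(1))\,\Xi(1)\Xi(t)^{-1}f(x^\mu(t),\omega,t),\qquad d(\mu,\nu)=\int_Z k^\mu\,d(\nu-\mu).$$

The Hamiltonian for $\bar\psi$ is $H(t,\omega)=\bar\psi\cdot k^\mu(t,\omega)=p(t)\cdot f(x^\mu(t),\omega,t)$, where $p$ is the costate with $p(1)=D\bar h^T\bar\psi$. By measurable selection,

$$\rho(\mu,\bar\psi)\triangleq\int_Z\Big[H(t,\omega)-\min_\Omega H(t,\cdot)\Big]d\mu=\max_{\nu\in\mathcal G}\,[-\bar\psi\cdot d(\mu,\nu)]. \tag{2.3}$$

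The Pontryagin principle is the equation $\rho=0$. The desirable set is

$$\Delta=\{\mu\in\mathcal G\mid g(\mu)=0,\ \ \rho(\mu,(1,\psi))=0\text{ for some }\psi\in\mathbb R^m\}.$$

We speak of the *Lipschitz case* when $f_x$ and $D\bar h$ are locally Lipschitz in $x$, uniformly on $Z$. Assumption 2 implies this.

**Lemma 2:** The functions $\bar g,d,\rho$ are continuous. There is a nondecreasing function $e$, with $e(0+)=0$, such that for all $\mu,\nu\in\mathcal G$ and $\alpha\in[0,1]$,

$$|\bar g((1-\alpha)\mu+\alpha\nu)-\bar g(\mu)-\alpha d(\mu,\nu)|\le\alpha e(\alpha). \tag{2.4}$$

In the Lipschitz case $e$ may be taken linear.

*Proof:* Lemma 1, applied to $(x^\mu,\Xi)$, shows that $x^\mu$ and $k^\mu$ depend continuously on $\mu$ in the uniform norm. This gives the first assertion.

Put $\mu^\alpha=(1-\alpha)\mu+\alpha\nu$. The variational equation gives $\frac{d}{d\alpha}\bar g(\mu^\alpha)=\int k^{\mu^\alpha}d(\nu-\mu)$. Hence (2.4) holds with

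$$e(\alpha)=2\sup\{\|k^{\mu^{\alpha'}}-k^\mu\|_\infty:\ \mu,\nu\in\mathcal G,\ \alpha'\le\alpha\}.$$

This tends to zero by compactness. In the Lipschitz case, Gronwall's inequality for $x^\mu$ and $\Xi$ gives $e(\alpha)=O(\alpha)$. □

### Two-sided variations

For $X=(x,\tau)$ and $b=(b^0,b^1)\in\mathbb R\times\mathbb R^q$, put

$$F(X,\omega,b)=(1+b^0)\big(f(x,\kappa(\omega,b^1),\tau),\ 1\big).$$

Let $T(\mu)$ be the space of $z=(z^0,z^1)\in L^\infty(\mu;\mathbb R^{1+q})$ with $\int z^0d\mu=0$. For $z\in T(\mu)$ with $\|z\|_\infty\le1/2$, solve

$$\dot X(s)=\int F(X(s),\omega,z(s,\omega))\,\mu_s(d\omega),\qquad X(0)=(\xi,0), \tag{2.5}$$

and set $E(\mu,z)=\bar h(x(1))$. The component $\tau$ is a bi-Lipschitz bijection of $[0,1]$, and the solutions are uniformly bounded. If $\mu=u$ is ordinary, so is the control $u^z$ defined by

$$u^z(\tau(s))=\kappa\big(u(s),z^1(s,u(s))\big).$$

Its trajectory is $x\circ\tau^{-1}$, so $\bar g(u^z)=E(u,z)$.

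Let $\bar A(\mu)z$ and $\bar Q(\mu)[z]$ be the first and second derivatives of $\alpha\mapsto E(\mu,\alpha z)$ at $0$. Their last $m$ components are denoted by $A$ and $Q$. To compute them, evaluate all derivatives at $X(s)=(x^\mu(s),s)$, $b=0$, and let

$$\dot Y=\int(F_XY+F_bz)\,\mu_s(d\omega),\qquad Y(0)=0,$$

$$-\dot P=\int F_X^TP\,\mu_s(d\omega),\qquad P(1)=(D\bar h^T\bar\psi,0).$$

Then $P=(p,p^\tau)$, with $p$ as before. Put $\mathcal H=P(s)\cdot F(X,\omega,b)$ and regard $\bar h$ as a function of $X$. Differentiating (2.5) once and twice, and pairing with $P$, gives

$$\bar\psi\cdot\bar Az=\int_Z\mathcal H_bz\,d\mu, \tag{2.6}$$

$$\bar\psi\cdot\bar Q[z]=\bar\psi\cdot D^2\bar h(Y(1),Y(1))+\int_Z\big[\mathcal H_{XX}(Y,Y)+2\mathcal H_{Xb}(Y,z)+\mathcal H_{bb}(z,z)\big]d\mu. \tag{2.7}$$

In particular, $\bar A(\mu)$ and $\bar Q(\mu)$ are continuous in the $L^2(\mu)$ norm.

**Lemma 3:** If $\rho(\mu,\bar\psi)=0$, then $H_*(s)\triangleq\min_\Omega H(s,\cdot)+p^\tau(s)$ is constant and $\bar\psi\cdot\bar A(\mu)=0$.

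*Proof:* Put $F_\omega=F(\cdot,\omega,0)$ and $\phi_\omega(s)=P(s)\cdot F_\omega(X(s))$. Then $H_*=\min_\omega\phi_\omega$ is Lipschitz. For almost every $s$, and all $\omega$ simultaneously,

$$\dot\phi_\omega(s)=\int P\cdot(DF_\omega F_{\omega'}-DF_{\omega'}F_\omega)\,\mu_s(d\omega').$$

For almost every $s$ and $\mu_s$-almost every $\omega$, the nonnegative function $\phi_\omega-H_*$ vanishes at $s$, so $\dot H_*(s)=\dot\phi_\omega(s)$. Integrate against $\mu_s(d\omega)$. The integrand is antisymmetric in $(\omega,\omega')$, and therefore $\dot H_*=0$.

In (2.6), $\mathcal H_{b^0}=H_*$ holds $\mu$-a.e., while $\int z^0d\mu=0$. Also $\mathcal H_{b^1}=0$ holds $\mu$-a.e., because $a=0$ minimizes $H(s,\kappa(\omega,a))$. □

The algorithm uses only polynomial variations. Let $W$ be the space of polynomials in $(s,\omega)$ with values in $\mathbb R^{1+q}$, and let $|w|$ be the Euclidean norm of the coefficients. Let $W_j$ consist of those of degree at most $j$. At $\mu$, a polynomial $w$ acts through its centred version $(w^0-\int w^0d\mu,\ w^1)\in T(\mu)$. This defines $E(\mu,w)$, $\bar A(\mu)w$, $\bar Q(\mu)[w]$ and $u^w$. Fix $\beta_j>0$ so that $\sup_Z|w(s,\omega)|\le1/4$ whenever $w\in W_j$ and $|w|\le\beta_j$.

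**Lemma 4:** The map $E$ and its first two derivatives in $w$ are continuous on the compact set $\mathcal G\times\{w\in W_j:|w|\le\beta_j\}$.

*Proof:* Adjoin to (2.5) its first and second variational equations with respect to the coefficients of $w$. The system is triangular, and each added block is linear in its own unknown, so its solutions are unique and uniformly bounded. Apply Lemma 1. The parameter $\sigma$ consists of the coefficients of $w$ and the finitely many moments of $\mu$ used in centring. □

### The qualification

Fix a norm $N$ on $\mathbb R^m$, with dual norm $N^*$. We call $(\mu,\psi)$ an *abnormal pair* if

$$N^*(\psi)=1,\qquad \psi\cdot g(\mu)=N(g(\mu)),\qquad \rho(\mu,(0,\psi))=0. \tag{2.8}$$

Define $\operatorname{corank}(\mu)=m-\dim A(\mu)T(\mu)$. Let $\operatorname{ind}(\mu,\psi)$ be the supremum of the dimensions of the subspaces of $\ker A(\mu)\subset T(\mu)$ on which $\psi\cdot Q(\mu)$ is negative definite. We call $\mu$ an *obstruction* if it belongs to an abnormal pair with

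$$\operatorname{ind}(\mu,\psi)<\operatorname{corank}(\mu).$$

For the initial control $u_0$, put

$$S(u_0)=\begin{cases}\{\mu\in\mathcal G\mid N(g(\mu))\le N(g(u_0))\}&\text{if }g(u_0)\ne0,\\ \{\mu\in\mathcal G\mid g(\mu)=0,\ g^0(\mu)\le g^0(u_0)\}&\text{if }g(u_0)=0.\end{cases}$$

**Assumption 3:** The set $S(u_0)$ contains no obstruction. □

This assumption is used only where it is named.

**Lemma 5:** The inequality $\operatorname{ind}(\mu,\psi)\ge\operatorname{corank}(\mu)$ holds if and only if there is an $m$-dimensional subspace $V\subset W$ such that

$$w\in V,\quad w\ne0,\quad A(\mu)w=0\quad\Longrightarrow\quad\psi\cdot Q(\mu)[w]<0. \tag{2.9}$$

*Proof:* Let $k$ be the corank. If $V$ exists, then $V\cap\ker A$ has dimension at least $k$. By (2.9) it maps injectively onto a negative subspace of $T(\mu)$.

Conversely, the centred polynomials are $L^2(\mu)$-dense in $T(\mu)$. Hence some $U\subset W$ of dimension $m-k$ is mapped by $A$ bijectively onto $A\,T(\mu)$. Take a basis of a $k$-dimensional negative subspace of $\ker A$. Approximate it by centred polynomials, and subtract small elements of $U$ to return to $\ker A$. For close approximations, the Gram matrix of $\psi\cdot Q$ remains negative definite. The corrected polynomials then span a $k$-dimensional space $V_0$, and $V=U\oplus V_0$ satisfies (2.9). □

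### The penalty functions and the test

Choose positive numbers $c_j\uparrow\infty$. Choose norms $N_j$ that are $C^2$ away from the origin and converge pointwise to $N$. For the Euclidean norm take $N_j=N$. For the maximum norm of [1] take the $\ell^{2j+2}$ norm. Define

$$\Phi_j(\bar y)=y^0/c_j+N_j(y),\qquad \gamma_j=\Phi_j\circ\bar g,$$

$$\theta_j(u)=\min_{\nu\in\mathcal G}\Phi_j(\bar g(u)+d(u,\nu))-\gamma_j(u)\le0.$$

The set $d(u,\mathcal G)$ is compact and convex. The minimax theorem and (2.3) give

$$|\theta_j(u)|=\min_{N_j^*(\psi)\le1}\big[\rho(u,(1/c_j,\psi))+N_j(g(u))-\psi\cdot g(u)\big]. \tag{2.10}$$

If $g(u)\neq0$, put $\bar\psi_j(u)=(1/c_j,\nabla N_j(g(u)))$ and

$$\lambda_j(u)=\min\{\bar\psi_j(u)\cdot\bar Q(u)[w]\mid w\in W_j,\ |w|\le1,\ A(u)w\in\mathbb R\,g(u)\}, \tag{2.11}$$

$$t_j(u)=1/c_j-\max\{\rho(u,\bar\psi_j(u)),\,-\lambda_j(u)\}. \tag{2.12}$$

If $g(u)=0$, put $\lambda_j(u)=t_j(u)=0$. Note that (2.11) is a symmetric eigenvalue problem of finite size.

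In the **first order version**, Assumption 2 is dropped, $\lambda_j$ is set to zero, and every $\mu$ belonging to an abnormal pair counts as an obstruction.

**Theorem 1:** Suppose that $u_k\in G$, $u_k\to\mu$, $j_k\to\infty$ and $t_{j_k}(u_k)>0$. Then $\mu$ is an obstruction.

*Proof:* We have $g(u_k)\neq0$. Put $\psi_k=\nabla N_{j_k}(g(u_k))$ and $y_k=g(u_k)/N_{j_k}(g(u_k))$. Then $\psi_k\cdot y_k=1$, and $\psi_k\cdot v\le N_{j_k}(v)$ for all $v$.

Being convex, the $N_j$ converge uniformly on bounded sets. So $\psi_k$ and $y_k$ are bounded, and we may assume that they converge to $\psi$ and $y$. In the limit, $\psi\cdot v\le N(v)$ for all $v$, $\psi\cdot y=N(y)=1$, and $\psi\cdot g(\mu)=N(g(\mu))$. By (2.12) and Lemma 2, $\rho(\mu,(0,\psi))=0$. Thus $(\mu,\psi)$ is an abnormal pair, which settles the first order version.

Suppose now that the index is at least the corank, and take $V$ from Lemma 5. For large $k$ we have $V\subset W_{j_k}$. Since $\mathbb R^m/\mathbb Ry_k$ has dimension $m-1$, there is a unit vector $w_k\in V$ with $A(u_k)w_k=a_ky_k$ for some scalar $a_k$. We may assume that $w_k\to w$. By Lemmas 4 and 3,

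$$a_k=\psi_k\cdot A(u_k)w_k\to\psi\cdot A(\mu)w=0.$$

Hence $A(\mu)w=0$. On the other hand, (2.12) gives $\bar\psi_{j_k}(u_k)\cdot\bar Q(u_k)[w_k]>-1/c_{j_k}$. So $\psi\cdot Q(\mu)[w]\ge0$, contradicting (2.9). □

## III. SUBALGORITHMS FOR REDUCING $\gamma_j$

In this section $j$ is fixed. The symbol $a_j$ denotes positive constants that are independent of $u$ and $\varepsilon$.

**Subalgorithm 1** (strong variation).

*Data:* $u\in G$, $\varepsilon>0$.

*Step 1:* Find $\nu\in\mathcal G$ such that
$$\vartheta\triangleq\Phi_j(\bar g(u)+d(u,\nu))-\gamma_j(u)\le\min\{0,\theta_j(u)+\varepsilon\}.$$
If $\vartheta=0$, return $u'=u$.

*Step 2:* Find the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ with $\gamma_j((1-\alpha)u+\alpha\nu)\le\gamma_j(u)+\alpha\vartheta/2$.

*Step 3:* Return any $u'\in G$ with $\gamma_j(u')\le\gamma_j(u)+\alpha\vartheta/4$. □

Step 3 is possible because $G$ is dense. Finite procedures for Steps 1 and 3 are given in the Appendix.

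**Lemma 6:** Step 2 terminates, and $\gamma_j(u)-\gamma_j(u')\ge\chi_j(|\vartheta|)$ for a nondecreasing function $\chi_j$ that is positive on $(0,\infty)$. In the Lipschitz case the decrease is at least $a_j\vartheta^2$.

*Proof:* Let $L_j$ be a Lipschitz constant of the convex function $\Phi_j$. By (2.4),

$$\gamma_j((1-\alpha)u+\alpha\nu)-\gamma_j(u)\le\alpha\vartheta+L_j\alpha e(\alpha).$$

For $s>0$, let $\alpha_*(s)$ be the largest trial value with $L_je(\alpha)\le s/2$. Step 2 accepts some $\alpha\ge\alpha_*(|\vartheta|)$, so we may take $\chi_j(s)=s\alpha_*(s)/4$ and $\chi_j(0)=0$. If $e$ is linear, then $\alpha_*(s)$ is at least a constant times $s$ on the bounded range of $|\vartheta|$. □

**Subalgorithm 2** (negative curvature).

*Data:* $u\in G$ with $\lambda_j(u)\le-1/c_j$.

*Step 1:* Take a minimizer $w$ in (2.11), with its sign chosen so that $\bar\psi_j(u)\cdot\bar A(u)w\le0$.

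*Step 2:* Find the largest $\alpha\in\{\beta_j,\beta_j/2,\dots\}$ with $\gamma_j(u^{\alpha w})\le\gamma_j(u)-\alpha^2/(4c_j)$. Return $u''=u^{\alpha w}$. □

**Lemma 7:** Let $g(u)\ne0$.

(i) If $\rho(u,\bar\psi_j(u))\ge1/c_j$, then $|\theta_j(u)|\ge a_j|g(u)|$.

(ii) If $\lambda_j(u)\le-1/c_j$, then Subalgorithm 2 terminates and $\gamma_j(u)-\gamma_j(u'')\ge a_j|g(u)|^2$.

*Proof:* There is $K_j>0$ such that, for $y\ne0$ and all $\bar v$,

$$\Phi_j(\bar y+\bar v)\le\Phi_j(\bar y)+(1/c_j,\nabla N_j(y))\cdot\bar v+K_j|v|^2/|y|. \tag{3.1}$$

For $|v|\le|y|/2$ this follows from Taylor's formula, since $D^2N_j$ is homogeneous of degree $-1$. For larger $v$ it follows from Lipschitz continuity. Write $g=g(u)$ and $\bar\psi=\bar\psi_j(u)$. Let $\Gamma>0$ bound $|g|$ and $|d|$ over all relaxed controls.

(i) Choose $\nu$ attaining (2.3). Using $(1-\alpha)u+\alpha\nu$ in the definition of $\theta_j$, we obtain from (3.1)

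$$\theta_j(u)\le-\alpha/c_j+K_j\Gamma^2\alpha^2/|g|,\qquad 0\le\alpha\le1.$$

Take $\alpha=|g|\min\{1/\Gamma,\ 1/(2c_jK_j\Gamma^2)\}$. Then $\theta_j(u)\le-\alpha/(2c_j)$.

(ii) By Lemma 4,

$$\bar g(u^{\alpha w})=\bar g+\alpha\bar Aw+\bar v_\alpha,\qquad \bar v_\alpha=\tfrac12\alpha^2\bar Q[w]+o(\alpha^2),$$

uniformly in $u$ and $|w|\le1$. Let $0<\alpha\le\eta|g|$, where $\eta\le\beta_j/\Gamma$ is a small constant.

The vector $Aw$ is uniformly bounded and parallel to $g$. So for small $\eta$ we have $g+\alpha Aw=sg$ with $s\ge1/2$. By homogeneity, $\nabla N_j(sg)=\nabla N_j(g)$ and

$$\Phi_j(\bar g+\alpha\bar Aw)=\gamma_j(u)+\alpha\bar\psi\cdot\bar Aw\le\gamma_j(u).$$

Apply (3.1) at this point, with increment $\bar v_\alpha$:

$$\gamma_j(u^{\alpha w})-\gamma_j(u)\le-\frac{\alpha^2}{2c_j}+o(\alpha^2)+O(\alpha^4/|g|).$$

Here $\alpha^4/|g|\le\eta\alpha^3$ and $\alpha\le\eta\Gamma$. Thus, for a sufficiently small $\eta$ independent of $u$, every $\alpha\le\eta|g|$ passes the test in Step 2. The accepted value is at least $\eta|g|/2$, and the decrease is at least $\eta^2|g|^2/(16c_j)$. □

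## IV. THE COMPLETE ALGORITHM

**Algorithm.**

*Data:* $u_0\in G$; the sequences $c_j$, $N_j$, $\beta_j$; the tolerances $\varepsilon_i=1/(i+1)$.

*Step 0:* Set $i=j=0$.

*Step 1:* If $t_j(u_i)>0$, go to Step 5.

*Step 2:* Compute $u'$ by Subalgorithm 1 with data $u_i,\varepsilon_i$.

*Step 3:* If $\lambda_j(u_i)\le-1/c_j$, compute $u''$ from $u_i$ by Subalgorithm 2. Otherwise set $u''=u_i$.

*Step 4:* Let $u_{i+1}$ minimize $\gamma_j$ over $\{u',u''\}$. Increase $i$ by one and go to Step 1.

*Step 5:* Record $\hat u_j=u_i$. Let $u_{i+1}$ minimize $\gamma_{j+1}$ over $\{u_i,u_0\}$. Increase $i$ and $j$ by one and go to Step 1. □

The outer structure is that of [1], and the comparison with $u_0$ is a standard safeguard (see, e.g., [9]). The algorithm produces an infinite sequence of ordinary controls. For the current value of $j$ they satisfy

$$\gamma_j(u_i)\le\gamma_j(u_0). \tag{4.1}$$

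**Theorem 2:** Suppose that $j\le j^*$ throughout. Then there is a bounded sequence $\psi_i\in\mathbb R^m$ such that

$$g(u_i)\to0,\qquad\rho(u_i,(1,\psi_i))\to0. \tag{4.2}$$

In the Lipschitz case, and hence under Assumption 2,

$$\sum_{i=0}^\infty\Big(|g(u_i)|^2+\rho(u_i,(1,\psi_i))^2\Big)\le C. \tag{4.3}$$

In that case at most $C\varepsilon^{-2}$ iterates have either residual larger than $\varepsilon$. The constant $C$ and the bound on $\psi_i$ depend on $u_0$ only through $j^*$.

*Proof:* Let $j$ be the index in force at iteration $i$, and let $\psi_i/c_j$ attain (2.10). Then $N_j^*(\psi_i)\le c_j$ and

$$\rho(u_i,(1,\psi_i))\le c_j|\theta_j(u_i)|. \tag{4.4}$$

Step 5 is executed at most $j^*$ times, and those iterations contribute a bounded amount to (4.3). At each other iteration put $D_i=\gamma_j(u_i)-\gamma_j(u_{i+1})\ge0$. Telescoping separately for each $j$ gives

$$\sum_iD_i\le\sum_{j\le j^*}\Big(\max_{\mathcal G}\gamma_j-\min_{\mathcal G}\gamma_j\Big).$$

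At these iterations $t_j(u_i)\le0$, so either $g(u_i)=0$ or one of the cases of Lemma 7 applies. Together with Lemma 6, this yields

$$\chi_j(|\vartheta_i|)\le D_i,\qquad|\theta_j(u_i)|\le|\vartheta_i|+\varepsilon_i,\qquad|g(u_i)|^2\le\theta_j(u_i)^2/a_j^2+D_i/a_j.$$

Since $D_i\to0$, these inequalities and (4.4) give (4.2). In the Lipschitz case $\theta_j(u_i)^2\le2D_i/a_j+2\varepsilon_i^2$, and summation gives (4.3). □

## V. CONVERGENCE IN THE SENSE OF CONTROL MEASURES

It remains to bound $j$, and for this we use the compactness of $\mathcal G$.

**Theorem 3:** Let Assumptions 1 and 2 hold, and let the algorithm start at $u_0\in G$.

(i) If $j\to\infty$, every accumulation point of $\{\hat u_j\}$ is an obstruction in $S(u_0)$.

(ii) If Assumption 3 holds, then $j$ stays bounded and (4.3) holds. The sequence $\{u_i\}$ has accumulation points in $\mathcal G$, and all of them lie in $\Delta$.

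(iii) If $\mathcal G$ contains no obstruction, the bound on $j$ and the constant in (4.3) can be chosen independently of $u_0$.

For the first order version, the same statements hold without Assumption 2, except that (4.3) is asserted only in the Lipschitz case.

*Proof:* (i) An accumulation point $\mu$ is an obstruction by Theorem 1. Passing to the limit in (4.1) gives $N(g(\mu))\le N(g(u_0))$. If $g(u_0)=0$, then (4.1) also gives $g^0(\hat u_j)\le g^0(u_0)$. Hence $\mu\in S(u_0)$.

(ii) Since $\mathcal G$ is compact, (i) rules out $j\to\infty$, and Theorem 2 applies. If a subsequence of $\{u_i\}$ tends to $\mu$, pass to a further subsequence on which $\psi_i$ converges. Then (4.2) and Lemma 2 give $\mu\in\Delta$.

(iii) By Theorem 1 and compactness, there is $j^*$ such that $t_j\le0$ on all of $G$ for every $j\ge j^*$. No run passes this index, so Theorem 2 gives the assertion. □

We now compare this with [1]. Assumption 4 of that paper is written for ordinary controls, but the proof of its Theorem 8 applies it to relaxed controls, and we read it in that sense. It says the following. Let $\mu\in\mathcal G$, and let the signs $s_l=\pm1$ satisfy $s_lg^l(\mu)\ge0$. Then for some $v\in G$, the linearized change $y$ of $g$ under the displacement $v(t)-\omega$ satisfies

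$$s_l\big(g^l(\mu)+y^l\big)<\|g(\mu)\|_\infty,\qquad l=1,\dots,m. \tag{5.1}$$

**Proposition 1:** Under the hypotheses of [1], read in this way, there is no abnormal pair for $N=\|\cdot\|_\infty$. Moreover, every point of $\Delta$ satisfies the optimality condition (5.28) of [1].

*Proof:* There $\Omega$ is convex and $f$ is $C^1$. So $\rho(\mu,\bar\psi)=0$ implies

$$\int_Z H_\omega(t,\omega)\cdot(v(t)-\omega)\,d\mu\ge0\qquad\text{for all }v\in G. \tag{5.2}$$

For $\psi^0=1$ this is the inequality in (5.28) of [1].

For an abnormal pair, (2.8) gives $\operatorname{sgn}(\psi^l)g^l(\mu)=\|g(\mu)\|_\infty$ whenever $\psi^l\ne0$. Choose $s_l=\operatorname{sgn}\psi^l$ for these $l$, and any admissible signs for the others. Then (5.1) gives $\psi\cdot y<0$. But $\psi\cdot y$ is the left side of (5.2), a contradiction. □

Thus the first order version already delivers the conclusions of Theorem 8 of [1] under its hypotheses.

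## VI. SYSTEMS THAT SATISFY THE QUALIFICATION

Where $m>1$ we use the Euclidean norm. An integral cost is adjoined as an extra state. This does not affect obstructions, because its costate vanishes when $\psi^0=0$.

**Example 1** (a finite control set). Let $\dot x_1=u$, $\dot x_2=x_1^2$, $x(0)=0$, $\Omega=\{-1,1\}$ and $q=0$. Let $g=x_2(1)-y$ with $0<y<1/3$. We show that abnormal pairs exist but obstructions do not. By Lemma 3 the corank at an abnormal pair is one, so one negative direction suffices. Here $\dot p_1=-2\psi x_1$ and $p_1(1)=0$.

If $\psi=1$, then $\frac d{dt}(p_1x_1)=-2x_1^2-|p_1|$, and $p_1x_1$ vanishes at both ends. So $x_1\equiv0$ and $g<0$, contrary to (2.8).

If $\psi=-1$, then $|p_1|+x_1^2$ is constant by Lemma 3. If the constant is zero, then $\mu_t=(\delta_{-1}+\delta_1)/2$, and this is an abnormal pair. The variation $z^0=\alpha\omega$ gives $x_2(1)=\alpha^2/3$, so it is a negative direction.

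If the constant is positive, the zeros of $p_1$ are simple and $\mu$ is an ordinary control with finitely many switches. There is at least one switch, since otherwise $g>0$. By symmetry, suppose that on the last arc $x_1$ falls from $\zeta>0$ to $-\zeta$. Lengthen the preceding arc by $\alpha$ and shorten the last by $\alpha$. This is a variation in $T(\mu)$, and it gives

$$x_2(1)=\text{const}+\tfrac23(\zeta+\alpha)^3-\tfrac13(2\alpha-\zeta)^3.$$

The second derivative at $0$ is $12\zeta>0$, so we again have a negative direction. □

For general systems we adapt to our variations the classical derivation of the Goh condition from finiteness of the index [10], [11].

**Lemma 8:** Let $(\mu,\psi)$ be an abnormal pair of finite index. Let $z_1,z_2\in L^\infty(\mu;\mathbb R^{1+q})$ satisfy $\mathcal H_{bb}(z_k,z_l)=0$ for $k,l=1,2$. Put

$$B_k(s)=\int F_bz_k\,\mu_s(d\omega),\qquad C_k(s)=\int\mathcal H_{Xb}z_k\,\mu_s(d\omega).$$

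Then $C_2\cdot B_1=C_1\cdot B_2$ almost everywhere.

*Proof:* The right side of (2.7) defines a quadratic form $\mathcal Q$ on all of $L^\infty(\mu;\mathbb R^{1+q})$. It has finite index, because $\ker A\subset T(\mu)$ has codimension at most $m+1$ in that space.

Suppose that $\zeta=C_2\cdot B_1-C_1\cdot B_2\ne0$ at a common Lebesgue point $s_0<1$ of the $B_k$ and $C_k$. Let $\phi_1,\phi_2$ be continuous on $[0,1]$ with mean zero, and put $I_k(\sigma)=\int_0^\sigma\phi_k$. Set $z=\sum_k\phi_k((s-s_0)/\epsilon)z_k$ on $[s_0,s_0+\epsilon]$, and $z=0$ elsewhere. Then $Y=0$ before $s_0$, and

$$Y(s_0+\epsilon\sigma)=\epsilon\sum_lI_l(\sigma)B_l(s_0)+o(\epsilon)$$

uniformly for $\sigma\in[0,1]$. Since $I_l(1)=0$, we have $Y=o(\epsilon)$ afterwards. The terms of (2.7) that are quadratic in $Y$ are therefore $o(\epsilon^2)$. Using $\int\phi_kI_l=-\int\phi_lI_k$, we obtain

$$\epsilon^{-2}\mathcal Q[z]\to2\zeta\int_0^1\phi_2I_1\,d\sigma.$$

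Take $\phi_1=\sum_{l=1}^Kv_l\cos2\pi l\sigma$ and $\phi_2=-\operatorname{sgn}(\zeta)\sum_{l=1}^Kv_l\sin2\pi l\sigma$. The limit is $-|\zeta|\sum_l v_l^2/(2\pi l)$, which is negative definite in $v\in\mathbb R^K$. For small $\epsilon$ we thus obtain a negative subspace of dimension $K$. Since $K$ is arbitrary, this is a contradiction. □

Consider now $f=f_0(x)+\sum_{k=1}^r\omega^kf_k(x)$, with $C^2$ vector fields of linear growth. Write $[f_k,f_l]=Df_lf_k-Df_kf_l$. The step two condition at $x$ is

$$\operatorname{span}\{f_k(x),\ [f_k,f_l](x):1\le k,l\le r\}=\mathbb R^n. \tag{6.1}$$

**Corollary 1:** Let (6.1) hold everywhere. Let $h$ be $C^2$, with $Dh$ surjective on $h^{-1}(0)$, and let $g^0(u)=\int_0^1|u|^2dt$. Suppose that the compact set $\Omega$ contains $\{|\omega|\le R\}$, and that $u_0$ is feasible with $g^0(u_0)<R^2$. Then Assumption 3 holds for the map (2.2), so Theorem 3(ii) applies.

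*Proof:* Suppose that $(\mu,\psi)$ is an abnormal pair of finite index with $\mu\in S(u_0)$. Since $\int|\omega|^2d\mu<R^2$, the function $\hat\delta(s)=\int\delta(\omega)\mu_s(d\omega)$ is positive on a set of positive measure. For almost every such $s$, the affine function $H(s,\cdot)$ has an interior minimizer, so $p\cdot f_k=0$ for $1\le k\le r$.

Let $\mathbf e_k$ be the unit vectors of $\mathbb R^r$. Since $\mathcal H$ is affine in $b^1$, Lemma 8 applies to $(0,\mathbf e_k)$ and $(0,\mathbf e_l)$. It gives $\hat\delta^2\,p\cdot[f_k,f_l]=0$ almost everywhere. By (6.1), $p$ vanishes at some time, and hence at all times. Then $Dh^T\psi=0$, so $\psi=0$, a contradiction. □

First order conditions can fail here at the solution itself. Take

$$\dot x=(u_1,u_2,x_1u_2,u_3),\qquad x(0)=0,\qquad x(1)=(0,0,0,1),\qquad |u|\le2.$$

The optimal control $(0,0,1)$ has the abnormal multiplier $(0,0,1,0)$. The control $(\epsilon\cos2\pi t,\epsilon\sin2\pi t,1)$ has violation $\epsilon^2/(4\pi)$. A change of $L^1$ size $\eta$ alters its value of $x_3(1)$ by at most $\eta(2\epsilon+\eta)$. Its distance from the feasible set is therefore of order $\epsilon$, and no linear error bound holds.

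The next result needs no feasible start and no special cost. On the unit ball we use

$$\kappa(\omega,(a,\Sigma))=\exp(\Sigma)\big(\omega+(1-|\omega|)a\big),\qquad a\in\mathbb R^r,\quad\Sigma^T=-\Sigma, \tag{6.2}$$

and on other balls its rescaling.

**Corollary 2:** Let $f_0=0$ and $\xi=0$, and let (6.1) hold at $0$. Put $\mathcal D=\operatorname{span}\{f_k(0)\}$. Let $\Lambda_R$ be multiplication by $R$ on $\mathcal D$ and by $R^2$ on $\mathcal D^\perp$. Take $\Omega=\{|\omega|\le R\}$ and $h(x)=\Lambda_R^{-1}(x-y)$. There is $R_0>0$ such that $\mathcal G$ contains no obstruction whenever $0<R\le R_0$ and $|\Lambda_R^{-1}y|\le R_0$. Theorem 3(ii) and (iii) then apply to every $C^2$ cost and every initial control.

*Proof:* (a) *Rescaling.* Replace $x$ by $\Lambda_R^{-1}x$ and $\omega$ by $\omega/R$. The control set becomes the unit ball, and the fields become $R\Lambda_R^{-1}f_k(\Lambda_Rx)$. Write $x=x^{\mathcal D}+x^\perp$. Since $f_k^\perp(0)=0$, the fields converge in $C^2$ on compact sets, as $R\to0$, to

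$$\hat f_k(x)=f_k(0)+Df_k^\perp(0)\,x^{\mathcal D}.$$

The brackets $[\hat f_k,\hat f_l]$ are the constant vectors $[f_k,f_l](0)^\perp$. Hence the limit system satisfies (6.1) everywhere. Before rescaling, the solutions of (2.5) satisfy $|x|=O(R)$ and $|\dot x^\perp|=O(R|x|)$. So the rescaled solutions are bounded uniformly in $R\le1$.

(b) *The limit system with target $0$.* Let $(\mu,\psi)$ be an abnormal pair for it. Put $\sigma_k=p\cdot\hat f_k(x^\mu)$ and $Jx=x^{\mathcal D}+2x^\perp$. We have the dilation identity $J\hat f_k-D\hat f_k\,Jx=\hat f_k$; a similar use of dilations appears in [18]. It gives

$$\frac d{dt}(p\cdot Jx^\mu)=\int H\,\mu_t(d\omega)=-|\sigma(t)|.$$

By (2.8), $x^\mu(1)=|x^\mu(1)|\psi$, so $p(1)\cdot Jx^\mu(1)\ge0$. Since $x^\mu(0)=0$, it follows that $\sigma\equiv0$. Consequently $\mathcal H_{bb}=0$ along the trajectory.

Define $z_k=(z_k^0,(a_k,\Sigma_k))$ by

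$$z_k^0=\omega\cdot\mathbf e_k,\qquad a_k=(1+|\omega|)\mathbf e_k,\qquad\Sigma_k=\mathbf e_k\omega^T-\omega\mathbf e_k^T. \tag{6.3}$$

Then $z_k^0\omega+(1-|\omega|)a_k+\Sigma_k\omega=\mathbf e_k$. Hence $F_bz_k=(\hat f_k,z_k^0)$ and $\mathcal H_{Xb}z_k=(D\hat f_k^Tp,0)$. If the index were finite, Lemma 8 would give $p\cdot[\hat f_k,\hat f_l]=0$. Together with $\sigma=0$ this forces $p=0$, whereas $p(1)=\psi\ne0$. So every abnormal pair has infinite index.

(c) *Perturbation.* Suppose that the corollary is false. Then there are $R_i\to0$, rescaled targets tending to $0$, and abnormal pairs $(\mu_i,\psi_i)$ whose index is below the corank. We may assume that $(\mu_i,\psi_i)\to(\mu,\psi)$.

By (a), the continuity proofs in Lemmas 2 and 4 remain valid with $R\in[0,1]$ and the rescaled target as extra parameters. Thus $(\mu,\psi)$ is an abnormal pair of the limit system. By (b) and Lemma 5, it satisfies (2.9) for some $V$. That condition says that $\max\{|Aw|,-\psi\cdot Q[w]\}>0$ on the unit sphere of $V$. By compactness it persists for large $i$, which contradicts Lemma 5. □

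If $\mathcal D\neq\mathbb R^n$ and $y\in\mathcal D^\perp$, the control $u\equiv0$ belongs to an abnormal pair. So this class too contains problems that violate the first order qualification.

Finally, the threshold in Assumption 3 cannot in general be lowered.

**Example 2.** Identify $\mathbb R^2$ with $\mathbb C$. Let $\dot x=u$, $x(0)=0$, $|u|\le1$, $h(x)=x^2$, $h^0(x)=\operatorname{Re}x$ and $u_0=0$, and use (6.2). At a feasible $\mu$ we have $x^\mu(1)=0$ and $Dh=0$. So the corank is two and $Q[z]=2Y_x(1)^2$, where $Y_x$ is the $x$-component of $Y$. The variations (6.3) lie in $T(\mu)$ and give $Y_x(1)=\mathbf e_k$. Hence every abnormal pair in $S(u_0)$ has index exactly one less than the corank.

The normal Pontryagin principle at a feasible control would force $u\equiv-1$, which is infeasible. Thus $\Delta$ is empty, and no algorithm can satisfy the conclusion of Theorem 3(ii). □

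## VII. CONCLUSION

For twice differentiable data, an exact penalty method can keep its parameter bounded in the presence of abnormal extremals, provided that their index is at least the corank. Under this condition our algorithm has only feasible normal extremals as accumulation points. It also has an iteration bound of the same order as those known under first order qualifications. The control set may be any compact set, because control-dependent changes of time are always two-sided.

The bound (4.3) counts iterations, not arithmetic operations, and discretization errors have not been analysed. We do not claim that the whole sequence converges, or that its accumulation points satisfy second order optimality conditions.

## REFERENCES

[1] Mayne, D. Q., and Polak, E., An Exact Penalty Function Algorithm for Optimal Control Problems with Control and Terminal Equality Constraints, Memorandum ERL-M614, University of California, Berkeley, 1976.

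[2] Mayne, D. Q., and Polak, E., An Exact Penalty Function Algorithm for Control Problems with State and Control Constraints, Memorandum UCB/ERL M85/52, 1985.

[3] Pytlak, R., and Vinter, R. B., A Feasible Directions Algorithm for Optimal Control Problems with State and Control Constraints: Convergence Analysis, SIAM J. Control Optim., Vol. 36, 1998.

[4] Dolgopolik, M. V., An Adaptive Exact Penalty Method for Nonsmooth Optimal Control Problems with Nonsmooth Nonconvex State and Control Constraints, arXiv:2302.09343.

[5] Warga, J., Iterative Optimization with Equality Constraints, Math. Oper. Res., Vol. 9, 1984.

[6] Smith, S., and Mayne, D. Q., Exact Penalty Algorithm for Optimal Control Problems with Control and Terminal Constraints, Int. J. Control, Vol. 48, 1988.

[7] Cartis, C., Gould, N. I. M., and Toint, Ph. L., On the Evaluation Complexity of Composite Function Minimization with Applications to Nonconvex Nonlinear Programming, SIAM J. Optim., Vol. 21, 2011.

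[8] Zuo, S., Lin, Q., Liu, W., and Xu, Y., First-Order Smoothed Exact-Penalty Methods for Equality-Constrained Regularized Nonconvex Optimization, arXiv:2611.19887.

[9] Goyens, F., and Grapiglia, G. N., Complexity of Quadratic Penalty Methods with Adaptive Accuracy under a PL Condition for the Constraints, arXiv:2601.02134.

[10] Agrachev, A. A., and Sarychev, A. V., Abnormal Sub-Riemannian Geodesics: Morse Index and Rigidity, Ann. Inst. H. Poincaré Anal. Non Linéaire, Vol. 13, 1996.

[11] Agrachev, A. A., and Sachkov, Yu. L., Control Theory from the Geometric Viewpoint, Springer, 2004.

[12] Arutyunov, A. V., Second-Order Conditions in Extremal Problems. The Abnormal Points, Trans. Amer. Math. Soc., Vol. 350, 1998.

[13] Agrachev, A., and Lee, P., Optimal Transportation under Nonholonomic Constraints, Trans. Amer. Math. Soc., Vol. 361, 2009; arXiv:0710.0408.

[14] Avakov, E. R., Arutyunov, A. V., and Izmailov, A. F., Exact Penalties for Optimization Problems with 2-Regular Equality Constraints, Zh. Vychisl. Mat. Mat. Fiz., Vol. 48, 2008, pp. 365–372.

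[15] Dubovitskii, A. Ya., and Milyutin, A. A., Extremum Problems in the Presence of Restrictions, USSR Comput. Math. Math. Phys., Vol. 5, 1965.

[16] Moré, J. J., and Sorensen, D. C., On the Use of Directions of Negative Curvature in a Modified Newton Method, Math. Programming, Vol. 16, 1979.

[17] Warga, J., Optimal Control of Differential and Functional Equations, Academic Press, 1972.

[18] Le Donne, E., and Paddeu, N., Escape from Compact Sets of Normal Curves in Carnot Groups, preprint, 2023.

## APPENDIX

We show that Steps 1 and 3 of Subalgorithm 1 are finite, given exact integration and exact minimization of the Hamiltonian. No attempt is made at efficiency.

*Step 1.* The convex set $\mathcal K=d(u,\mathcal G)\subset\mathbb R^{m+1}$ lies in the ball of radius $\Gamma$. Take a finite $\eta$-net $\{\bar\psi_l\}$ of the unit sphere. For each $l$, let $v_l\in G$ minimize $\bar\psi_l\cdot k^u(t,\cdot)$ pointwise. Then $d(u,v_l)$ minimizes the linear form $\bar\psi_l$ on $\mathcal K$.

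Let $\mathcal K'$ be the convex hull of these points and $0$. The support functions of $\mathcal K$ and $\mathcal K'$ differ by at most $2\Gamma\eta$ on the unit sphere, so every point of $\mathcal K$ is within $2\Gamma\eta$ of $\mathcal K'$. Choose $\eta$ with $2\Gamma\eta L_j\le\varepsilon/2$. Minimize $\Phi_j(\bar g(u)+\cdot)$ over the polytope $\mathcal K'$ to accuracy $\varepsilon/2$, and keep $0$ if it is better. The resulting weights define an acceptable $\nu$, which is a convex combination of $u$ and the $v_l$.

*Step 3.* The measure $(1-\alpha)u+\alpha\nu$ is now a convex combination of finitely many ordinary controls. Divide $[0,1]$ into $k$ equal intervals. Subdivide each in proportion to the weights, and use the corresponding control on each piece.

As $k\to\infty$, the indicator of the set assigned to each control converges weak-* in $L^\infty$ to its weight. The resulting ordinary controls therefore converge in $\mathcal G$ to $(1-\alpha)u+\alpha\nu$. Since $\gamma_j$ is continuous and $\vartheta<0$, repeated doubling of $k$ meets the requirement of Step 3 after finitely many trials.
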